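# A sharp convergence threshold for curvilinear searches based on minimal-memory BFGS updates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Unconstrained optimization; Curvilinear search; Negative curvature direction; L-BFGS method; Counterexample

**Abstract.** We determine when the curvilinear method of Apostolopoulou, Sotiropoulos and Botsaris drives the gradient to zero. Let $n\ge3$, let $\eta$ be the sufficient decrease constant and $\delta$ the tolerance of the update safeguard, and let the method restart whenever the safeguard fails. With the scaling $y^Ty/s^Ty$, the gradients tend to zero in all runs with bounded matrices and directions, on all $C^2$ functions with compact level sets, if and only if $\delta^2+(1-\eta)^2\ge1$. We obtain the exact criterion for a general class of scalings. When it is violated, the iterates can converge to a nonstationary point of a $C^\infty$ function without ever triggering the safeguard. If the old matrix is kept instead of restarting, then for every $\eta$ and every $\delta>0$ the method fails on a polynomial, from an open set of starting points. In particular, the published convergence theorem for the method is false.

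## 1. Introduction

We study a method for the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is differentiable and possibly nonconvex. McCormick [12], Moré and Sorensen [13] and Goldfarb [7] combined a descent direction $p$ with a direction of negative curvature $d$. The search of [13] follows the curve $x+\alpha d+\alpha^2p$, and its decrease test contains the term $d^T\nabla^2f(x)d$. Large scale methods that use negative curvature were developed in [8,9]. All these methods rely on the true Hessian.

Apostolopoulou, Sotiropoulos and Botsaris [1] replaced the Hessian by a possibly indefinite BFGS matrix $B_k$ built from a single vector pair. Their Theorem 5.4 asserts that $g_k\to0$ and $d_k^TB_kd_k\to0$ if the level set is compact and the matrices and directions are bounded. Its proof uses a Taylor expansion in which $B_k$ stands in place of the Hessian. One might expect the first limit to survive, since $p_k=-g_k$ in every curvilinear step. However, the recent theories of curve searches [6] and of quasi-Newton methods with nonpositive curvature [14] do not apply. They require the initial search direction to be gradient related, whereas here it is the eigenvector $d_k$.

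Our aim is to find exactly when the first limit holds. Call a run *regular* if it is infinite and its matrices and directions are bounded. For functions with compact level sets and $n\ge3$ we prove the following.

1. Suppose that the method restarts when the safeguard fails. Then $g_k\to0$ in all regular runs on $C^2$ functions if and only if Condition 3.2 holds (Theorems 5.1 and 5.3). For the two standard scalings, the value $\eta=10^{-4}$ of [1] requires $\delta$ to be at least about $0.014$ and $0.010$, respectively. The tolerance used in [1] is $10^{-6}$.
2. For those published values, the standard scalings, and any backtracking factor of at least $4\cdot10^{-4}$, failure occurs on a $C^\infty$ function from an open set of starting points, with no update skipped (Theorem 6.1).
3. If the old matrix is kept when the safeguard fails, as in [1], then every choice of parameters with $\delta>0$ fails on some polynomial. This failure persists under perturbation of the function and of the starting point (Theorem 6.2).

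The hypotheses of the first statement are sharp. In two variables the restarting method with a standard scaling needs no condition (Corollary 5.2). If the gradient is only locally Lipschitz, no choice of parameters suffices (Theorem 5.4).

Counterexamples for the positive definite BFGS method were given by Dai [3,4] and Mascarenhas [10], and recently by Diao [5], whose example covers L-BFGS with any memory. In these examples the iterates do not converge. Convergence to a wrong point is known for Newton's method with a linesearch [11], and for memoryless BFGS on a nonsmooth function [2]. From [3,4,10] we borrow the idea of designing a symmetric orbit first and completing the function by interpolation. Our mechanism is different. The matrices remain well conditioned, but the eigenvalue of $B_k$ exaggerates the negative curvature, so the search rejects every step long enough for $p_k$ to matter.

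Section 2 states the algorithm, and Section 3 studies the indefinite update. Section 4 constructs the iterates of the examples. The threshold is proved in Section 5, and open sets of starting points are treated in Section 6. Section 7 concludes.

**Notation.** The norm is Euclidean, $e_i$ are the coordinate vectors, $g_k=\nabla f(x_k)$, and $\operatorname{sgn}0=0$. The smallest eigenvalue of $B_k$ is $\lambda_k$, and $u_k$ is a corresponding unit eigenvector. We write $B>0$ if $B$ is positive definite.

## 2. Preliminaries

The following two assumptions are in force throughout.

**Assumption 2.1.** *The function $f:\mathbb R^n\to\mathbb R$, $n\ge2$, is continuously differentiable and has compact level sets $\{f\le c\}$.*

For a pair $(s,y)$ with $s\neq0$, write

$$v=\frac{s}{\|s\|},\qquad z=\frac{y}{\|s\|}=\rho v+rv^\perp,\tag{2.1}$$

where $r\ge0$ and $v^\perp$ is a unit vector orthogonal to $v$. We call $(\rho,r)$ the *parameters* of the pair. Thus $\rho=s^Ty/s^Ts$ is the observed curvature. Given $\delta\in[0,1)$, the pair and its parameters are *admissible* if

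$$|s^Ty|>\delta\|s\|\|y\|,\qquad\text{that is,}\qquad \rho^2>\delta^2(\rho^2+r^2).$$

An admissible pair defines the minimal-memory BFGS matrix

$$B(s,y)=\theta I-\theta\frac{ss^T}{s^Ts}+\frac{yy^T}{s^Ty}.\tag{2.2}$$

**Assumption 2.2.** *The scaling $\theta=\theta(\rho,r)$ is a smooth, nowhere vanishing function on $\{\rho\ne0,\ r\ge0\}$, and it is positive for $\rho>0$.*

The *standard scalings*, both proposed in [1], are $y^Ty/s^Ty=(\rho^2+r^2)/\rho$ and $s^Ty/s^Ts=\rho$.

**Algorithm 2.3.**

*Step 1:* Choose $x_0$, constants $\mu,\eta,\beta\in(0,1)$ and $\delta\in[0,1)$. Set $B_0=I$ and $k=0$.

*Step 2:* Stop if $g_k=0$.

*Step 3:* If $B_k>0$, set $p_k=-B_k^{-1}g_k$ and $d_k=0$. Let $\alpha_k$ be the largest $a\in\{1,\beta,\beta^2,\dots\}$ with $f(x_k+ap_k)-f(x_k)\le\mu a g_k^Tp_k$. Set $x_{k+1}=x_k+\alpha_kp_k$.

*Step 4:* Otherwise set $p_k=-g_k$ and $d_k=-\operatorname{sgn}(u_k^Tg_k)u_k$. Let $\alpha_k$ be the largest $a\in\{1,\beta,\beta^2,\dots\}$ with

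$$f(x_k+ad_k+a^2p_k)-f(x_k)\le\eta a^2\left(g_k^Tp_k+\tfrac12d_k^TB_kd_k\right).\tag{2.3}$$

Set $x_{k+1}=x_k+\alpha_kd_k+\alpha_k^2p_k$.

*Step 5:* Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, with parameters $(\rho_k,r_k)$. If this pair is admissible, set $B_{k+1}=B(s_k,y_k)$. If not, set $B_{k+1}=B_k$ in the *skipping version* and $B_{k+1}=I$ in the *restarting version*. Increase $k$ and return to Step 2.

The skipping version is Algorithm 5.1 of [1], with the following details fixed. We take $B_0=I$ and use one backtracking factor $\beta$ for both searches. The base of the powers in the curvilinear search is printed as $1$ in [1]; we read it as $\beta$, in accordance with [13]. Each search terminates, because $g_k^Tp_k<0$ and either $d_k=0$ or $g_k^Td_k<0$.

**Definition 2.4.** A run is *regular* if it is infinite and $\{B_k\}$ and $\{p_k\}$ are bounded. A run *jams* if it is regular and $x_k$ converges to a nonstationary point.

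A run that jams satisfies all the hypotheses of Theorem 5.4 of [1] and violates its conclusion.

An iteration with $d_k\ne0$ is described by its *state* $(x,d,\Lambda)=(x_k,d_k,\lambda_k)$. Put $g=\nabla f(x)$ and $t=-g^Td$. Define $E(a)=E_f(a)$ for $0<a\le1$ by

$$f(x+ad-a^2g)-f(x)-\eta a^2\left(\tfrac12\Lambda-\|g\|^2\right)=a\,(aE(a)-t).$$

Then (2.3) reads

$$aE(a)\le t.\tag{2.4}$$

If $f\in C^2$, Taylor's formula with $w=d-ag$ gives

$$E(a)=\int_0^1(1-\xi)\,w^T\nabla^2f(x+\xi aw)\,w\,d\xi-\tfrac12\eta\Lambda-(1-\eta)\|g\|^2.\tag{2.5}$$

This expression is continuous in the state and in $a\in[0,1]$.

**Lemma 2.5.** *Let $t>0$, and let $\alpha$ be the accepted step.*

*(i) If $E>c>0$ on $(0,1]$, then $\alpha<t/c$. If also $t\le c$ and $E(\alpha/\beta)<C$, then $\alpha>\beta t/C$.*

*(ii) If $f\ge F$ everywhere and $f=F$ near $x$, then $E_f(a)\ge E_F(a)$, with equality when $f=F$ at the trial point.*

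**Proof.** The first bound follows from (2.4). If $t\le c$, then $\alpha<1$, so $\alpha/\beta$ was tried and violated (2.4). This gives the second bound. Part (ii) follows from the definition of $E$. □

## 3. Properties of the indefinite update

In the basis $v,v^\perp$, the matrix (2.2) acts as

$$\begin{pmatrix}\rho&r\\ r&\theta+r^2/\rho\end{pmatrix},\tag{3.1}$$

and it equals $\theta I$ on the orthogonal complement. The block has determinant $\rho\theta$, so $B(s,y)>0$ exactly when $\rho>0$. The eigenvalues and eigenvectors were computed in [1]. We need them in the following form.

**Lemma 3.1.** *Let $\rho<0$, and let $\lambda$ be the smallest eigenvalue of $B(s,y)$.*

*(i) If $r>0$, then $\lambda$ is simple, $\lambda<\rho$, and a unit eigenvector is*

$$u=\cos\psi\,v-\sin\psi\,v^\perp=\Big(\cos\psi+\frac{\rho\sin\psi}{r}\Big)v-\frac{\sin\psi}{r}\,z,\tag{3.2}$$

*where $\psi\in(0,\pi/2)$ and $\tan\psi=(\rho-\lambda)/r$.*

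*(ii) The inequality $\eta\lambda\ge\rho$ is equivalent to*

$$(1-\eta)\rho(\rho-\eta\theta)\ge\eta r^2.\tag{3.3}$$

*(iii) Let $r>0$ and $\varphi=\arctan(r/|\rho|)$. For either standard scaling, $\psi$ is a function of $\varphi$ alone, with $\psi>\pi/4$ and $0<d\psi/d\varphi<1$.*

**Proof.** The characteristic polynomial of (3.1) is $q(\xi)=(\xi-\rho)(\xi-\theta)-\xi r^2/\rho$. If $r>0$, then $q(\rho)=-r^2<0$, so $\rho$ lies strictly between the roots. The smaller root is also less than $\theta$. This is clear for $\theta>0$, and for $\theta<0$ it follows from $q(\theta)=-\theta r^2/\rho<0$. The first row of the eigenvalue equation now gives (i).

For $r>0$, the number $\rho/\eta$ lies below the larger root. Hence $\rho/\eta\le\lambda$ is equivalent to $q(\rho/\eta)\ge0$, which is (3.3). For $r=0$ we have $\lambda=\min\{\rho,\theta\}$, and both inequalities mean $\eta\theta\ge\rho$.

Finally, $\cot2\psi=(\theta+r^2/\rho-\rho)/(2r)$. For the standard scalings this gives

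$$\psi=\frac\pi4+\frac\varphi2\qquad\text{and}\qquad\psi=\frac\pi4+\frac12\arctan\frac{\tan\varphi}2,$$

respectively. The derivatives are $1/2$ and $(1+\tan^2\varphi)/(4+\tan^2\varphi)$. □

The next condition says that the eigenvalue exaggerates the observed curvature by a factor of at most $1/\eta$.

**Condition 3.2.** Inequality (3.3) holds for all admissible $(\rho,r)$ with $\rho<0$.

Table 1 lists its form for several scalings.

**Table 1.** Condition 3.2 for particular scalings.

| Scaling $\theta$ | Condition 3.2 holds |
|---|---|
| $y^Ty/s^Ty$ | if and only if $\delta^2\ge\eta(2-\eta)$ |
| $s^Ty/s^Ts$ | if and only if $\delta^2\ge\eta/(1-\eta+\eta^2)$ |
| $1$ | if and only if $\delta^2\ge\eta$ |
| $s^Ty/y^Ty$ (as printed in Section 6 of [1]) | never |
| $y^Ty/((1-\eta)\lvert s^Ty\rvert)$ | always |

To check the table, put $S=\rho^2+r^2$. Admissibility allows any $S>0$ and any ratio $\rho^2/S\in(\delta^2,1]$. In the five cases, (3.3) becomes

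- $\rho^2\ge\eta(2-\eta)S$;
- $(1-\eta+\eta^2)\rho^2\ge\eta S$;
- $\rho^2+\eta(1-\eta)|\rho|\ge\eta S$, for which large $S$ is decisive;
- $(1-\eta)\rho^2(1-\eta/S)\ge\eta r^2$, which fails for $S<\eta$;
- $\rho^2\ge0$.

## 4. Construction of the iterates

In this section $n\ge3$. We fix admissible parameters $(\rho,r)$ with $\rho<0<r$, and take $\lambda$ and $\psi$ from Lemma 3.1.

### 4.1. The initial phase

The algorithm begins with a steepest descent step. We first show that it can be steered to a state in which $d$ is almost orthogonal to the gradient.

**Lemma 4.1.** *For each $\gamma>0$ there is an $\varepsilon>0$ with the following property. Let $F\in C^1(\mathbb R^n)$ be bounded below by a quadratic polynomial. Let the point $x^*$, the gradient $g^*=\nabla F(x^*)$ and the unit vector $d^*$ satisfy*

$$\|x^*\|\le\varepsilon,\qquad\big|\|g^*\|-\gamma\big|\le\varepsilon,\qquad-\varepsilon\le g^{*T}d^*<0.$$

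*Then there are $f$ with compact level sets, $x_0$ and $N$ such that:*

*(i) $f-F$ is nonnegative, of class $C^\infty$, and zero for $\|x\|\le2\varepsilon$;*

*(ii) the first $N$ pairs of the run from $x_0$ have parameters $(\rho,r)$, and the state at iteration $N$ is $(x^*,d^*,\lambda)$;*

*(iii) this state changes continuously under small changes of $x_0$, and of $f$ in the $C^1$ norm on a sufficiently large ball.*

**Proof.** Write $\omega(g,d)$ for the angle between $-g$ and $d$. Take a power $\alpha_0$ of $\beta$ so small that

$$\chi=\arctan\frac{\alpha_0r}{1-\alpha_0\rho}<\frac\psi2.$$

Choose angles $\psi-\chi=\omega_1<\dots<\omega_N=\pi/2$ whose consecutive differences are less than $\psi$. Since $\omega_1>\psi/2$,

$$|\omega_{j+1}-\psi|<\omega_j<\omega_{j+1}+\psi<\pi,\qquad1\le j<N.\tag{4.1}$$

We choose powers $\alpha_1,\dots,\alpha_{N-1}$ of $\beta$, and then $\varepsilon$, each sufficiently small compared with its predecessors. The requirements below do not depend on $F$, $x^*$ or $d^*$.

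The run is built backwards from $(x_N,g_N,d_N)=(x^*,g^*,d^*)$. Since $\omega(g_N,d_N)=\pi/2-O(\varepsilon)$, the inequalities (4.1) hold with a fixed margin when this angle replaces $\omega_N$. Step $j$ will change the gradient by $O(\alpha_j)$, so $\gamma/2\le\|g_j\|\le2\gamma$ for $j\ge1$.

*The curvilinear steps.* Let $1\le j<N$, and suppose that the data with index $j+1$ are known. For a unit vector $v$ at angle $\psi$ from $d_{j+1}$, put

$$v^\perp=\frac{\cos\psi\,v-d_{j+1}}{\sin\psi},\qquad z=\rho v+rv^\perp,$$

$$s_j=\alpha_j\ell v,\qquad g_j=g_{j+1}-\alpha_j\ell z,\qquad d_j=\ell v+\alpha_jg_j.$$

Here $\ell$ is the unique positive root of the quadratic equation $\|d_j\|^2=1$. It is continuous in $v$ and equals $1+O(\alpha_j)$. Then $s_j=\alpha_jd_j-\alpha_j^2g_j$, the pair $(s_j,g_{j+1}-g_j)$ has parameters $(\rho,r)$, and its eigenvector (3.2) is $d_{j+1}$.

Since $n\ge3$, the possible vectors $v$ form a connected set. On this set $\omega(g_{j+1},v)$ takes the values $|\omega(g_{j+1},d_{j+1})\pm\psi|$. Moreover $\omega(g_j,d_j)=\omega(g_{j+1},v)+O(\alpha_j)$. By (4.1) and the intermediate value theorem, some $v$ gives $\omega(g_j,d_j)=\omega_j$. In particular $g_j^Td_j<0$, so $d_j$ has the sign that Step 4 selects. Set $x_j=x_{j+1}-s_j$.

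*The first step.* Since $\omega(g_1,d_1)=\psi-\chi$, there are orthonormal vectors $v,v^\perp$ and a number $\ell>0$ with

$$d_1=\cos\psi\,v-\sin\psi\,v^\perp,\qquad-g_1=\ell\big((1-\alpha_0\rho)v-\alpha_0rv^\perp\big).$$

Put $g_0=-\ell v$, $s_0=-\alpha_0g_0$ and $x_0=x_1-s_0$. Then $g_1-g_0=\|s_0\|(\rho v+rv^\perp)$, as required.

*Separation of the points.* Each $\|s_j\|$ lies between two fixed positive multiples of $\alpha_j$. With $c=\min\{1,1/\beta-1\}$, we may therefore require

$$3\varepsilon+\sum_{j<i<N}\|s_i\|<c\|s_j\|,\qquad0\le j<N.\tag{4.2}$$

For $j\geq1$, the norm $\|d_j-ag_j\|$ increases with $a\geq0$, because $g_j^Td_j<0$. Hence every trial point of step $j$ with $a\ge\alpha_j/\beta$ is at distance at least $\|s_j\|/\beta$ from $x_j$. The same is clear for $j=0$.

These trial points, and $x_j$ itself, are thus at distance at least $c\|s_j\|$ from $x_{j+1}$. By (4.2), they differ from $x_{j+1},\dots,x_N$ and lie outside the ball $\|x\|\le2\varepsilon$.

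*Interpolation.* First add to $F$ a nonnegative smooth function that vanishes on this ball and equals $\|x\|^4$ for large $x$. This makes the level sets compact.

Prescribe the gradient $g_j$ at $x_j$ for $j<N$. Prescribe values at $x_{N-1},\dots,x_0$, in this order, above the present values and so large that each intended step passes its test strictly. At every larger trial point that is not an iterate, prescribe a value above both the present value and the value at $x_0$. A larger trial point that is an iterate must be an earlier one, so its value is also too high. All larger trial steps are therefore strictly rejected.

These finitely many conditions are met by adding bump functions with small disjoint supports, each multiplied by an affine function that is positive on its support. This proves (i) and (ii). All tests in these $N$ iterations are decided strictly and the eigenvalue $\lambda$ is simple, which proves (iii). □

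### 4.2. The asymptotic phase

For $h\in\mathbb R$ and $\gamma>0$, define

$$Q(x)=\gamma e_3^Tx+\tfrac12x^THx,\qquad H=\operatorname{diag}(h_1,h_2,h,\dots,h),\tag{4.3}$$

where $h_1=\rho-r\tan(\psi/2)$ and $h_2=\rho+r\cot(\psi/2)$. The reflection $R=I-2e_2e_2^T$ preserves $Q$. Put

$$\bar v=\cos\tfrac\psi2\,e_1+\sin\tfrac\psi2\,e_2,\qquad\bar v^\perp=-\sin\tfrac\psi2\,e_1+\cos\tfrac\psi2\,e_2,\qquad\Gamma=\{\pm\bar v,\pm R\bar v\}.$$

Then $H\bar v=\rho\bar v+r\bar v^\perp$. For unit vectors $v$ near $\Gamma$, let $U(v)$ be the eigenvector (3.2) of the pair $(v,Hv)$. The map $U$ is smooth and odd, commutes with $R$, and satisfies $U(\bar v)=R\bar v$.

If $\zeta\perp e_1,e_2$, the parameters of $(v,Hv)$ have zero derivative at $\bar v$ in the direction $\zeta$. Hence (3.2) gives

$$U'(\bar v)\zeta=m\zeta,\qquad m=\cos\psi+\frac{(\rho-h)\sin\psi}{r}.\tag{4.4}$$

The next lemma is a standard application of the Lyapunov–Perron method. We include its proof.

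**Lemma 4.2.** *Let $\Phi$ be a $C^2$ map of a Euclidean space, defined near its fixed point $0$. Suppose that $A=\Phi'(0)$ satisfies $A\hat Z=\beta\hat Z$. Then there is a sequence, defined for large $k$, with $Z_{k+1}=\Phi(Z_k)$ and $Z_k=\beta^k\hat Z+o(\beta^k)$.*

**Proof.** Choose $\vartheta\in(\beta^2,\beta)$ that is not the modulus of an eigenvalue of $A$. Let $P_-$ and $P_+$ be the spectral projections for the moduli below and above $\vartheta$. Give sequences $W=(W_k)_{k\ge k_0}$ the norm $\sup\vartheta^{-k}\|W_k\|$. Put $G_j=(\Phi-A)(\beta^j\hat Z+W_j)$ and

$$(TW)_k=\sum_{k_0\le j<k}A^{k-1-j}P_-G_j-\sum_{j\ge k}A^{k-1-j}P_+G_j,$$

where negative powers of $A$ are taken on the range of $P_+$.

The linear map $G\mapsto TW$ is bounded independently of $k_0$. On the unit ball, $G$ has norm $O((\beta^2/\vartheta)^{k_0})$, and $W\mapsto G$ has Lipschitz constant $O(\beta^{k_0})$. Thus $T$ is a contraction of that ball for large $k_0$. Its fixed point satisfies $W_{k+1}=AW_k+G_k$, and $Z_k=\beta^k\hat Z+W_k$ is the required sequence. □

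Define

$$\hat x=-\frac{\cos(\psi/2)}{1-\beta}\,e_1-\frac{\sin(\psi/2)}{1+\beta}\,e_2,\qquad\text{so that}\qquad R(\hat x+\bar v)=\beta\hat x.\tag{4.5}$$

The number $\bar v^TH\hat x$ depends on neither $h$ nor $\gamma$. Also put

$$D=\tfrac12(\rho-\eta\lambda).$$

**Lemma 4.3.** *Let $\tau>0$ with $\tau\ne-\bar v^TH\hat x$. For all small $\gamma>0$ one can choose $h$, bounded as $\gamma\to0$, together with points $x_k$ and unit vectors $d_k$, defined for large $k$, such that the following hold with $g_k=\nabla Q(x_k)$:*

*(i) $x_{k+1}=x_k+\beta^kd_k-\beta^{2k}g_k$, and $d_{k+1}$ is the eigenvector (3.2) of the resulting pair;*

*(ii) $x_k=\beta^kR^k\hat x+o(\beta^k)$, $d_k=R^k\bar v+o(1)$, and $t_k=-g_k^Td_k=\tau\beta^k+o(\beta^k)$;*

*(iii) the parameters of the pairs tend to $(\rho,r)$;*

*(iv) at the state $(x_k,d_k,\Lambda)$, as $k\to\infty$ and $\Lambda\to\lambda$,*

$$E_Q(a)\to D+\gamma^2\left(\tfrac12a^2h-1+\eta\right)\quad\text{uniformly for }a\in[0,1].\tag{4.6}$$

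**Proof.** Put $b=-\tau-\bar v^TH\hat x\ne0$ and $\nu=b/\gamma$. Choose $h$ in (4.4) so that $m=\beta b/(b-\gamma^2)$. Then $m(\nu-\gamma)=\beta\nu$. Since $m\to\beta$ as $\gamma\to0$, the value of $h$ stays bounded.

For unit vectors $d$, consider the smooth map

$$\Phi(x,d,\alpha)=\big(R(x+\alpha w),\ RU(w/\|w\|),\ \beta\alpha\big),\qquad w=d-\alpha\nabla Q(x).$$

It fixes $(0,\bar v,0)$. By (4.4) and (4.5), its derivative there maps $(\hat x,\nu e_3,1)$ to

$$\big(R(\hat x+\bar v),\ m(\nu-\gamma)e_3,\ \beta\big)=\beta(\hat x,\nu e_3,1).$$

Lemma 4.2, applied in local coordinates, gives an orbit $(X_k,V_k,\alpha_k)$ with

$$X_k=\beta^k\hat x+o(\beta^k),\qquad V_k=\bar v+\beta^k\nu e_3+o(\beta^k),\qquad\alpha_k=\beta^k+o(\beta^k).$$

Since $\alpha_{k+1}=\beta\alpha_k$, we have $\alpha_k=\beta^k$ exactly.

Set $x_k=R^kX_k$ and $d_k=R^kV_k$. Symmetry gives (i), and

$$g_k^Td_k=(\gamma e_3+HX_k)^TV_k=\beta^k(\gamma\nu+\bar v^TH\hat x)+o(\beta^k)=-\tau\beta^k+o(\beta^k).$$

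This proves (ii), and (iii) follows from $y_k=Hs_k$. Finally, (iv) follows from (2.5), because $g_k\to\gamma e_3$ and $\bar v^THe_3=0$. □

## 5. The convergence threshold

### 5.1. The convergent case

**Theorem 5.1.** *Let $f\in C^2$ and let Condition 3.2 hold. Then $g_k\to0$ in every regular run of the restarting version.*

**Proof.** The iterates stay in a compact set, and $f(x_k)-f(x_{k+1})\to0$. Suppose that $x_k\to\bar x$ along an infinite index set $K$, where $\bar g=\nabla f(\bar x)\ne0$. Put $\bar H=\nabla^2f(\bar x)$.

An iteration with $d_k=0$ is an Armijo linesearch along $p_k$, with reduction factor $\beta$ or $\beta^2$. Here $p_k$ is bounded and $g_k^Tp_k\le-\|g_k\|^2/M$, where $M=\sup\|B_k\|\ge1$. By continuity of the gradient, all steps below a fixed positive size pass this test for large $k\in K$. Such an iteration decreases $f$ by at least a fixed positive amount. Hence $d_k\ne0$ for all large $k\in K$.

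Now (2.3) gives $f(x_k)-f(x_{k+1})\ge\eta\alpha_k^2\|g_k\|^2$. Thus $\alpha_k\to0$ along $K$, and

$$x_{k+1}\to\bar x,\qquad\rho_k=d_k^T\bar Hd_k+o(1).\tag{5.1}$$

The step $\alpha_k/\beta$ was rejected, so $E(\alpha_k/\beta)>0$ by (2.4). Combining (2.5) and (5.1), we obtain

$$\rho_k\ge\eta\lambda_k+(1-\eta)\|\bar g\|^2\qquad\text{for large }k\in K.\tag{5.2}$$

In the restarting version, a matrix $B_k$ that is not positive definite is built from the immediately preceding pair, and $\rho_{k-1}<0$. Condition 3.2 and Lemma 3.1 give

$$\eta\lambda_k\ge\rho_{k-1}.\tag{5.3}$$

By (5.1), the whole argument applies also to $K+1$, to $K+2$, and so on. For each fixed $j$ and all large $k\in K$, we conclude that

$$j(1-\eta)\|\bar g\|^2\le\rho_{k+j}-\rho_k\le2\|\bar H\|+1.$$

This is impossible for large $j$. □

**Corollary 5.2.** *Theorem 5.1 holds without Condition 3.2 in each of the following cases:*

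*(i) whenever $d_k\neq0$, the term $d_k^TB_kd_k$ in (2.3) is replaced by $\max\{\lambda_k,\rho_{k-1}/\eta\}$;*

*(ii) $n=2$ and the scaling is standard.*

**Proof.** Condition 3.2 was used only for (5.3). In case (i), the new term is negative and satisfies (5.3) by definition.

In case (ii), the rejection of $\alpha_k/\beta$ and the boundedness of $\lambda_k$ give $g_k^Td_k\to0$, both along $K$ and along $K+1$. In the plane, the angle between the lines spanned by $s_k$ and $d_{k+1}$ must then tend to zero along $K$. By Lemma 3.1(iii), this forces $r_k=0$ for large $k\in K$. Then $\lambda_{k+1}=\rho_k<0$, so (5.3) holds along $K+1$, and likewise along every later shift. □

### 5.2. The nonconvergent case

**Theorem 5.3.** *Let $n\ge3$ and suppose that Condition 3.2 fails. Then there are $f\in C^\infty$, with compact level sets and quadratic near the origin, and a run that jams at the origin. All its pairs are admissible, so it is a run of both versions. The matrices $B_k^{-1}$ are bounded, and both $d_k^TB_kd_k$ and $d_k^T\nabla^2f(x_k)d_k$ have negative limits.*

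*If $\delta>0$, then $f$ can be chosen so that, in addition, both versions jam from an open set of starting points, with one inadmissible pair in each of these runs.*

**Proof.** Take admissible parameters with $\rho<0$ that violate (3.3). By continuity we may assume $r>0$. Then $D>0$ by Lemma 3.1(ii).

Choose $\tau\in(D,D/\beta)$ with $\tau\ne-\bar v^TH\hat x$. Apply Lemma 4.3 with $\gamma$ so small that the limit in (4.6) lies in $(\beta\tau,\tau)$ for all $a\in[0,1]$. For large $k$ and $\Lambda$ near $\lambda$, we then have

$$\beta^kE_Q(\beta^k)<t_k,\qquad aE_Q(a)>t_k>0\quad\text{for }\beta^{k-1}\le a\le1.\tag{5.4}$$

By (2.4), the search selects exactly $\beta^k$. Since $t_{k+1}>0$, the sign rule then selects $d_{k+1}$. The sequence of Lemma 4.3 is therefore generated by the algorithm.

Apply Lemma 4.1 with $F=Q$ and $(x^*,d^*)=(x_{k_1},d_{k_1})$. Take $k_1$ so large that its hypotheses hold, and that (5.4), admissibility and $\|x_k\|\le\varepsilon$ hold for all $k\ge k_1$. By Lemma 2.5(ii), replacing $Q$ by $f$ changes none of the decisions in (5.4). After $N$ iterations, the run follows our sequence up to a shift of indices.

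Hence $x_k\to0$ and $g_k\to\gamma e_3$. The parameters tend to $(\rho,r)$, so $B_k$ and $B_k^{-1}$ are bounded. The two curvatures tend to $\lambda$ and $\rho$, respectively.

Now let $\delta>0$. Choose a small $s\ne0$ with $s^T(g_0+s)=0$. In a small neighborhood of $x_0-s$, raise $f$ smoothly so that it equals $C+\frac12\|x-x_0\|^2$ near that point, with $C$ large. This does not affect the run from $x_0$.

From every $x$ near $x_0-s$, the unit steepest descent step is accepted and leads to $x_0$. Its pair is close to $(s,g_0+s)$, which consists of two nonzero orthogonal vectors, so it is inadmissible. The matrix remains $I$ in both versions, and the run from $x_0$ follows. □

For $n\ge3$, Theorems 5.1 and 5.3 show that Condition 3.2 is necessary and sufficient for the restarting version on $C^2$ functions. We next show that this smoothness is needed. Only $f\in C^1$ is assumed in [1].

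**Theorem 5.4.** *Let $n\ge3$. For every scaling and all $\mu,\eta,\beta,\delta$, there is a function with compact level sets and locally Lipschitz gradient on which a run jams with all pairs admissible.*

**Proof.** Take any admissible parameters with $\rho<0<r$, and choose $\tau>\max\{D,0\}$ with $\tau\ne-\bar v^TH\hat x$. For small $\gamma$, the first inequality of (5.4) still holds for large $k$. It remains to force the rejection of the larger steps.

By Lemma 4.3(ii), the scaled trial points $(x_k+ad_k-a^2g_k)/a$, with $\beta^{k-1}\le a\le1$, approach the compact set

$$\mathcal K=\{R^j(\xi\hat x+\bar v)-a\gamma e_3:\ j\in\{0,1\},\ 0\le\xi\le\beta,\ 0\le a\le1\}$$

uniformly as $k\to\infty$. By (4.5), $\xi\hat x+\bar v=\beta R\hat x-(1-\xi)\hat x$. Since $\hat x$, $R\hat x$ and $e_3$ are linearly independent, $\mathcal K$ misses the lines spanned by $\hat x$ and by $R\hat x$.

Choose a smooth function $\sigma\ge0$ on the unit sphere that vanishes near these two lines and is positive on the directions of $\mathcal K$. Put

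$$F(x)=Q(x)+M\|x\|^2\sigma(x/\|x\|),\qquad F(0)=0.$$

The added term is positively homogeneous of degree two, so $\nabla F$ is Lipschitz. For large $k$ we have $F=Q$ near $x_k$. We also have $E_F(a)\ge E_Q(a)+cM$ for $\beta^{k-1}\le a\le1$, where $c>0$ does not depend on $M$ or $k$.

For large $M$, both parts of (5.4) therefore hold with $F$ in place of $Q$. Lemma 4.1 completes the run as before. □

## 6. Open sets of starting points

The open set in Theorem 5.3 is collapsed to one point by the first step. In the next two examples, jamming comes from an open set of states that the iteration maps into itself.

### 6.1. The case without skipped updates

**Theorem 6.1.** *Let $n\ge3$, let the scaling be standard, and let $2\delta<\eta\le\beta/4$. There are $f\in C^\infty$ with compact level sets and a nonempty open set of starting points from which the run jams with all pairs admissible. In these runs, $\|g_k\|=1/10$ and $d_k^T\nabla^2f(x_k)d_k<0$ for all large $k$.*

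**Proof.** *Choice of the parameters.* Take $\rho=-\eta/2$, $r=\sqrt{1-\rho^2}$, $h=0$ and $\gamma=1/10$. These parameters are admissible, with $|\rho|<1/8$ and $r>0.99$.

For both scalings, $1/\rho\le\theta\le\rho$. The block (3.1) is negative definite, its trace is at least $2/\rho$, and its second diagonal entry is at most $1/\rho$. Hence

$$2/\rho<\lambda\le1/\rho,\qquad15/16<D<2.\tag{6.1}$$

Consequently $\tan\psi\ge r/|\rho|$, that is, $\varphi\le\psi<\pi/2$. Since $|\rho|=\cos\varphi$ and $r=\sin\varphi$, formula (4.4) gives

$$|m|=\frac{\sin(\psi-\varphi)}{r}<\frac{|\rho|}{r}<0.51\eta,\qquad1\le\frac{\sin\psi}{r}<1.01.\tag{6.2}$$

*Stability of the directions.* Let $v$ be a unit vector near $\bar v$ in the plane of $e_1,e_2$, with polar angle $\xi$. Then $-Hv$ has polar angle $\xi-\varphi$, and $U(v)$ has polar angle $\xi-\psi$, where $\varphi$ and $\psi$ belong to the pair $(v,Hv)$.

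The polar angle of $Hv$ has derivative $h_1h_2/\|Hv\|^2$. At $\bar v$ we have $\|H\bar v\|=1$ and

$$-h_1h_2=r^2-\rho^2+2|\rho|r\cot\psi\in(0,1],$$

because $0<\cot\psi\le|\rho|/r$. Thus $1<d\varphi/d\xi\le2$ at $\bar v$, and Lemma 3.1(iii) gives $|1-d\psi/d\xi|<1$.

Together with (4.4) and $|m|<1$, this shows that $\|U'(\bar v)\|<1$. By symmetry, there is $\vartheta<1$ such that

$$\operatorname{dist}(U(v),\Gamma)\le\vartheta\operatorname{dist}(v,\Gamma)\qquad\text{for }v\text{ near }\Gamma.\tag{6.3}$$

*The function.* Let $F_0$ be $\gamma$ times the signed distance to the hypersurface $\{Q=0\}$, with the sign of $Q$. Near the origin, $F_0$ is smooth and $\|\nabla F_0\|=\gamma$. Moreover $\nabla F_0(0)=\gamma e_3$.

Differentiating $\|\nabla F_0\|^2=\gamma^2$ gives $\nabla^2F_0(0)e_3=0=He_3$. The difference $F_0-Q$ vanishes on the hypersurface and has zero gradient at the origin, so its Hessian form there also vanishes on $e_3^\perp$. Hence $\nabla^2F_0(0)=H$.

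Multiplying $F_0-Q$ by a cutoff of small radius and adding the result to $Q$, we obtain $F\in C^\infty$ that equals $F_0$ near the origin. Since $F_0-Q=O(\|x\|^3)$, the quantity $\sup\|\nabla^2F-H\|$ can be made arbitrarily small.

At the states in $\{0\}\times\Gamma\times\{\lambda\}$ we have $t=0$ and $E_Q\equiv D-(1-\eta)\gamma^2$. By (6.1), we can arrange that $0.9<E_F(a)<2$ for all $a\in[0,1]$ and all nearby states.

*One iteration.* Let $\varepsilon$ be given by Lemma 4.1. Let $f\ge F$ be any smooth function with $f=F$ for $\|x\|\le2\varepsilon$. The following estimates do not depend on $f$. We consider states with $t>0$, write $o(1)$ for terms that vanish as the state approaches $\{0\}\times\Gamma\times\{\lambda\}$, and mark the next iteration by $+$.

For states close enough to this set, Lemma 2.5 gives

$$\beta t/2<\alpha<t/0.9.\tag{6.4}$$

The new pair satisfies

$$\|s\|=\alpha(1+o(1))<2t,\qquad v=d+O(t),\qquad z=Hv+O(\|x\|+t).\tag{6.5}$$

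Its parameters are close to $(\rho,r)$, so it is admissible.

Since $\|g^+\|=\|g\|$, we have $g^{+T}y=\|y\|^2/2$. Therefore

$$g^{+T}z=\tfrac12\|s\|\|z\|^2=\alpha\left(\tfrac12+o(1)\right).$$

Also $g^Ts=-\alpha(t+\alpha\gamma^2)$ and $y^Tv=\alpha(\rho+o(1))$. By (6.4),

$$|g^{+T}v|\le\alpha\left(2/\beta+\gamma^2+|\rho|+o(1)\right).$$

Insert these estimates in (3.2), using (6.2) and $\eta\le\beta/4$. The term with $v$ contributes at most $0.28\alpha$ to $|g^{+T}u^+|$. The term with $z$ has modulus between $0.49\alpha$ and $0.51\alpha$. Hence

$$0<0.2\alpha<t^+<0.8\alpha<\tfrac89t.\tag{6.6}$$

By (6.3), (6.5) and the smoothness of the eigenpair, there is a constant $C$ with

$$\operatorname{dist}(d^+,\Gamma)\le\vartheta\operatorname{dist}(d,\Gamma)+C(\|x\|+t),$$

$$|\Lambda^+-\lambda|\le C\big(\operatorname{dist}(d,\Gamma)+\|x\|+t\big).$$

*An invariant set.* Choose $\varepsilon_1$ small, and then $\varepsilon_2<\varepsilon_1$ with $C\varepsilon_2<(1-\vartheta)\varepsilon_1$. By (6.5) and (6.6), $\|x^+\|+20t^+\le\|x\|+20t$. The open set of states

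$$\operatorname{dist}(d,\Gamma)<\varepsilon_1,\qquad|\Lambda-\lambda|<2C\varepsilon_1,\qquad t>0,\qquad\|x\|+20t<\varepsilon_2$$

is therefore mapped into itself.

In this set, $t_k$ decreases geometrically and $\|s_k\|<2t_k$, so $x_k$ converges. The matrices are bounded, $\|g_k\|=\gamma$, and the true curvature along $d_k$ is close to $\rho<0$.

The set contains $(0,d^*,\lambda)$ for every unit vector $d^*$ close enough to $\bar v$ with $e_3^Td^*<0$. Lemma 4.1 supplies $f$ and a run that reaches such a state. By part (iii) of that lemma, all nearby starting points also lead into the set. □

### 6.2. The case with skipped updates

The proof of Theorem 5.1 needs $B_k$ to come from the most recent pair. When an old matrix can be kept, Condition 3.2 is no longer sufficient.

**Theorem 6.2.** *Let $n\ge3$ and $\delta>0$. For every scaling and all $\mu,\eta,\beta$, there is a polynomial with compact level sets on which the skipping version jams from a nonempty open set of starting points. The same holds for every function sufficiently close to this polynomial in the $C^2$ norm on a suitable ball.*

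**Proof.** Take any admissible parameters with $\rho<0<r$, and put $\kappa=-\eta\lambda/4>0$. Let $A$ be a symmetric matrix with $Ae_1=\kappa e_1+(\kappa/\delta)e_2$. Then $|e_1^TAe_1|<\delta\|Ae_1\|$.

Put $F(x)=\gamma e_3^Tx+\frac12x^TAx$. At the state $(0,e_1,\lambda)$, formula (2.5) gives $E_F(a)=\frac52\kappa+O(\gamma^2)$. Fix $\gamma<1/2$ so small that this lies in $(2\kappa,3\kappa)$ for all $a\in[0,1]$. Take $\varepsilon$ from Lemma 4.1.

For a small $\varepsilon_1>0$, consider the compact set of states with

$$\|x\|\le\varepsilon_1,\qquad\|d-e_1\|\le\varepsilon_1,\qquad|\Lambda-\lambda|\le\varepsilon_1.$$

On this set, $F$ has the following properties:

(a) $\gamma/2<\|g\|<1$, and $E(a)>2\kappa$ for $0\le a\le1$;

(b) for $0<a\le\varepsilon_1/(\beta\kappa)$ we have $E(a)<3\kappa$, and the pair produced by the step $a$ satisfies

$$\frac{|s^Ty|}{\|s\|\|y\|}<\delta,\qquad\frac\kappa2<\frac{d^Ty}{a}<\frac{3\kappa}2.$$

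We take $\varepsilon_1<\beta\kappa$ so small that these inequalities hold with uniform margins, and that all points involved in (b) satisfy $\|x\|<2\varepsilon$. Then (a) and (b) hold for every smooth $f\ge F$ that equals $F$ on this ball, by Lemma 2.5(ii). They persist under small $C^2$ perturbations of such an $f$, by (2.5) and the identity $y/a=\int_0^1\nabla^2f(x+\xi aw)w\,d\xi$.

Consider any function with properties (a) and (b). Put $C=1+6/(\beta\kappa)$, and take a state in the open set

$$\|d-e_1\|<\varepsilon_1,\qquad|\Lambda-\lambda|<\varepsilon_1,\qquad t>0,\qquad\|x\|+Ct<\varepsilon_1,\tag{6.7}$$

with $\Lambda$ a simple eigenvalue of the current matrix. Lemma 2.5 gives $\beta t/(3\kappa)<\alpha<t/(2\kappa)$. By (b), the update is skipped, and

$$t/4<t-d^Ty<(1-\beta/6)t.$$

The middle term is $-g^{+T}d$. Hence $d^+=d$, $\Lambda^+=\Lambda$ and $0<t^+<(1-\beta/6)t$.

Moreover $\|s\|\le2\alpha<t/\kappa$, so $\|x^+\|+Ct^+\le\|x\|+Ct$. The run therefore stays in (6.7), and its steps are summable. By (a), it jams.

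Apply Lemma 4.1 with $x^*=0$ and a unit vector $d^*$ close to $e_1$ with $e_3^Td^*<0$. We obtain $f\in C^\infty$ and a run that enters (6.7) with a simple smallest eigenvalue. By part (iii) of that lemma, this remains true for nearby starting points and for all functions in a $C^2$ neighborhood of $f$ on a large ball $\|x\|\le L$.

This neighborhood contains a polynomial, by Weierstrass approximation with derivatives. Adding $(\|x\|^2/(4L^2))^j$ with $j$ large keeps the polynomial in the neighborhood and makes its level sets compact. □

## 7. Conclusions

For $n\ge3$ and $C^2$ functions with compact level sets, all regular runs of the restarting method satisfy $g_k\to0$ exactly when the negative eigenvalue never exaggerates the observed curvature by more than the factor $1/\eta$. With the standard scalings and the published value of $\eta$, the published tolerance is too small by about four orders of magnitude. Keeping an old matrix is a second, independent cause of failure.

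Both causes can be removed without additional storage or function evaluations. It suffices to restart when the safeguard fails and to cap the curvature term as in Corollary 5.2(i).

Our positive results concern only the limit $g_k\to0$. The second limit asserted in [1], $d_k^TB_kd_k\to0$, fails in all our examples, and we have not determined whether it holds for the restarting version under Condition 3.2.
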